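# Two-layer Autoencoders Achieve the Rate-Distortion Function, and the Width It Takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressors that quantize the coordinates of a linear transform one at a time are expected to miss the Gaussian rate-distortion function by a constant, the space-filling loss. We show that this loss is not inherent to the architecture. A weight-tied two-layer autoencoder with a threshold activation, whose latent bits are entropy coded with an explicit autoregressive model, comes arbitrarily close to the rate-distortion function. This holds at every distortion level, for general covariance, and with a number of neurons $n$ proportional to the input dimension $d$. For isotropic data, we also determine how the best possible gap depends on the width $r=n/d$: it is of order $\log\log r/\log r$. The lower bound holds in every dimension, for all linear transforms, scalar quantizers and decoders. Finally, we prove that a constant gap remains at every width if the entropy model is factorized, or if the weight-tied autoencoder uses the sign activation.

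## 1 Introduction

A neural compressor transforms its input, quantizes each latent coordinate, and entropy codes the result [Bal+21]. Its simplest instance is the two-layer autoencoder
$$\hat x=A\,\sigma(Bx),\qquad B\in\mathbb R^{n\times d},\quad A\in\mathbb R^{d\times n},\tag{1.1}$$
where $\sigma$ takes two values and acts element-wise. Shevchenko, Kögler, Hassani and Mondelli [SKHM22] analysed this model for $x\sim\mathcal N(0,I_d)$ and $\sigma=\mathrm{sign}$, charging one bit per neuron. For $r=n/d\le1$, the smallest distortion is $1-2r/\pi$, and at every rate it exceeds Shannon's value $2^{-2r}$.

Entropy coding is not expected to close this gap. Entropy-coded scalar quantization loses $\frac12\log_2(2\pi e/12)\approx0.25$ bits per coordinate at high rate [GP68]. Trained neural compressors were found to do no better on Gaussian data, even with a larger latent dimension [LHS24]. Recent designs therefore replace the scalar quantizer with a lattice [LHS24] or a channel simulator [OSE+26]. This leaves a basic question open.

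> *Can a linear map followed by scalar quantization be an optimal compressor? If so, how wide must it be?*

**Main contributions.** It can, and the model (1.1) suffices. One moves the threshold of the activation away from zero, widens the layer so that the latent code is sparse, and entropy codes the bits jointly. At fixed distortion, the width needed to come within $\varepsilon$ of the rate-distortion function is
$$n/d=\exp\big(\Theta(\varepsilon^{-1}\log\varepsilon^{-1})\big).$$
No choice of scalar quantizers or decoder improves this order (Theorem 4.1). The individual results are as follows.

- Section 4.1 gives a non-asymptotic lower bound on the entropy of every transform code (Theorem 4.2).
- Section 4.2 shows that a random threshold layer acts as an additive Gaussian channel, in both its output and its coding cost (Theorem 4.4). The data only need to have concentrated norm. Corollary 4.5 deduces achievability.
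- Section 4.3 shows that no width closes the gap for factorized entropy models (Proposition 4.6) or weight-tied sign autoencoders (Proposition 4.7).
- Section 5 attains the reverse water-filling curve for general covariance (Theorem 5.1). It also removes the high-rate loss for non-Gaussian i.i.d. data (Proposition 5.2).

**Proof techniques.** Given that a neuron fires, its random weight vector is a noisy observation of $x$. We treat this observation as exactly Gaussian and predict each bit by Bayes' rule. The code length then telescopes to the mutual information of a Gaussian channel, plus an explicit cost per neuron. At threshold $\tau$, a firing neuron carries about $\tau^2/2$ useful nats and wastes about $\log\tau$.

The lower bound shows that this logarithmic waste is unavoidable. We reveal the code through half-space tests, so that every posterior is strongly log-concave. An outcome of probability $e^{-\ell}$ then wastes at least $\frac12\log(1+\ell/2)$ nats. These losses can be compared with the rate-distortion function only at low rate. We therefore give the decoder a noisy copy of $x$, and use stochastic localization to show that a fixed fraction of the waste survives.

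## 2 Related Work

**Theory of autoencoders.** The training of shallow non-linear autoencoders is studied in [RG22]. The proportional regime is treated in [SKHM22], and [KSHM24] extends that analysis to structured data and non-linear decoders. These works measure the rate by the number of neurons. We measure it by the entropy of the latent code, so our results do not contradict theirs.

**Transform coding.** For Gaussian data, the Karhunen–Loève transform is optimal among orthogonal transforms [GZV00]. Quantized overcomplete expansions are studied in [GVT98], and compression by stationary random hyperplanes in [BO18]. Dithered lattice quantization simulates additive noise at a cost equal to a mutual information [ZF92], and the noise becomes Gaussian for good high-dimensional lattices [ZF96]. Kipnis and Reeves [KR20] couple the error of a random spherical code with Gaussian noise. Our coupling uses the same split into radial and orthogonal parts. We are not aware of an earlier proof that a linear transform with scalar quantizers and no feedback approaches the Gaussian rate-distortion function at positive rates.

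**Sparse codes.** Scalar quantizers with high thresholds attain the slope of the rate-distortion function at zero rate [MN06]. Sparse thresholded projections are proposed for similarity search in [FVKH17]. For compression, [FVK17] finds that a single square layer is good only at low rate, and stacks many layers on successive residuals. Sparse regression codes with greedy encoding [VST14, RV26] and the scheme of [NW16] provably reach the Gaussian limit, again by repeatedly encoding a residual. The gap in [VST14] also has the form $\log\log/\log$. Our latent bits are computed in parallel, and only the lossless coder is sequential.

## 3 Preliminaries

**Notation.** Logarithms are natural unless indicated. We write $H$ for entropy, $h_b$ for binary entropy, and $b_i$ for the $i$-th row of $B$. The standard Gaussian density and upper tail are $\varphi$ and $Q$. For $D\in(0,1)$, set
$$R(D)=\tfrac12\log(1/D),\qquad \gamma_D=1/D-1 .$$
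Thus $R$ is the rate-distortion function of $\mathcal N(0,1)$.

**Setup.** A *transform code* of width $n$ consists of a latent vector
$$s=(s_1,\dots,s_n),\qquad s_i=q_i(\langle b_i,x\rangle),$$
and an arbitrary decoder $\hat x=\hat x(s)$. Here $b_i\ne0$, and $q_i$ labels the cells of a partition of $\mathbb R$ into finitely or countably many intervals. The *distortion* is $d^{-1}\mathbb E\|x-\hat x\|^2$, and the *rate* is $H(s)/d$. The code has *feedback* if $b_i$ and $q_i$ may depend on $s_1,\dots,s_{i-1}$. We allow feedback only where stated.

For a threshold $\tau\geq 0$, let $p=Q(\tau)$ and define
$$\sigma_\tau(z)=\frac{\mathbb 1\{z>\tau\}-p}{\sqrt{p(1-p)}},\qquad c_\tau=\frac{\varphi(\tau)}{\sqrt{p(1-p)}},\qquad \delta_\tau=h_b(p)-\frac{c_\tau^2}{2}.$$
Under the Gaussian measure, $\sigma_\tau$ has mean zero, variance one and first Hermite coefficient $c_\tau$. The case $\tau=0$ is the sign activation.

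Let $\lambda(\tau)=\varphi(\tau)/Q(\tau)$. As $\tau\to\infty$, Mills' ratio gives $\lambda(\tau)^2=\tau^2+O(1)$ and $h_b(p)=p\,(\tau^2/2+\log\tau+O(1))$. Hence
$$\frac{\delta_\tau}{c_\tau^2}=\frac{\log\tau+O(1)}{\tau^2},\qquad \log\frac1{c_\tau^2}=\frac{\tau^2}2+O(\log\tau),\qquad h_b(p)\sim\frac{p\,\lambda(\tau)^2}{2}.\tag{3.1}$$

For $x\sim\mathcal N(0,I_d)$, define the *redundancy*
$$\Delta(D,r)=\inf\{H(s)/d-R(D)\},$$
where the infimum is over all $d$ and all transform codes with $n\le rd$ and distortion at most $D$. Let $\Delta_{\rm AE}(D,r)$ be the same infimum over the weight-tied autoencoders
$$s=\sigma_\tau(Bx),\qquad \hat x=\beta B^\top s,\qquad \beta\in\mathbb R.\tag{3.2}$$

## 4 Main Results

**Theorem 4.1.** *Fix $D\in(0,1)$. Then $\Delta(D,r)>0$ for every finite $r$. As $r\to\infty$,*
$$\Big(\frac{R(D)}4-o(1)\Big)\frac{\log\log r}{\log r}\ \le\ \Delta(D,r)\ \le\ \Delta_{\rm AE}(D,r)\ \le\ \Big(\frac{\gamma_D}4+o(1)\Big)\frac{\log\log r}{\log r}.$$

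The lower bound is derived in Section 4.1 and the upper bound in Section 4.2.

### 4.1 Fundamental Limits: Lower Bound on the Rate

**Theorem 4.2.** *Let $x\sim\mathcal N(0,I_d)$. Consider a transform code, possibly with feedback, with $n\le rd$ and distortion at most $D$. For every $\Lambda\ge500^2$,*
$$\frac{H(s)}d-R(D)\ \ge\ \frac{\big[R(D)-2(R(D)+r)\Lambda e^{-\Lambda}\big]\log(\Lambda/4)-\gamma_D^2}{4\Lambda}.$$

For fixed $r$, the right side is positive when $\Lambda$ is large. Taking $\Lambda=\log r+2\log\log r$ gives the lower bound of Theorem 4.1.

The proof rests on a statement about linear tests. A *test sequence* is a sequence $t=(t_1,t_2,\dots)$ of binary functions of $x$ such that, given $t_{<k}$, the bit $t_k$ is either constant or the indicator of a half-space. We require that almost surely only finitely many tests are non-constant. The *surprise* of the $k$-th outcome is
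$$\ell_k=-\log\mathbb P(t_k\mid t_{<k}),$$
so that $H(t)=\sum_k\mathbb E\,\ell_k$.

**Proposition 4.3.** *Let $x\sim\mathcal N(0,I_d)$, and let $t$ be a test sequence with $H(t)<\infty$. Suppose that some decoder $\hat x(t)$ has distortion at most $D$. For every $\Lambda\ge500^2$,*
$$\sum_k\mathbb E\big[\ell_k\mathbb 1\{\ell_k\le\Lambda\}\big]\ \le\ \frac{4\Lambda\,(H(t)-dR(D))+\gamma_D^2\,d}{\log(\Lambda/4)}.$$

In words, a nearly optimal code spends almost all of its entropy on very unlikely outcomes.

*Proof sketch of Theorem 4.2.* The latent vector can be determined with at most $2H(s)+2n$ tests on average. In each test, outcomes with surprise above $\Lambda$ contribute at most $\Lambda e^{-\Lambda}$ to the entropy. Proposition 4.3 bounds the remaining contribution in terms of the redundancy. Both results are proved in Appendix A. ∎

### 4.2 Threshold Layers Achieve the Rate-Distortion Function

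We consider a sequence of random inputs $u\in\mathbb R^d$ such that
$$\mathbb E\,\big|\,\|u\|^2/d-1\big|\to0\qquad(d\to\infty).\tag{4.1}$$
Fix $r>0$ and $\tau$. Set $n=\lfloor rd\rfloor$, $\gamma=rc_\tau^2$ and $s=\sigma_\tau(Bu)$.

**The entropy model.** Let $\nu$ be a probability measure on $\mathbb R^d$ with finite second moment. Put $Z_0=1$ and
$$Z_k(s_{\le k})=\int e^{\langle m_k,v\rangle-T_k\|v\|^2/2}\,\nu(dv),\qquad m_k=\sqrt{\frac{\gamma d}n}\sum_{i\le k}s_ib_i,\qquad T_k=\frac\gamma n\sum_{i\le k}s_i^2 .$$
Let $p_\tau$ give mass $p$ to the positive value of $\sigma_\tau$ and mass $1-p$ to the negative value. The model is
$$P_\nu(s_k=a\mid s_{<k})=\frac{p_\tau(a)\,Z_k(s_{<k},a)}{\sum_{a'}p_\tau(a')\,Z_k(s_{<k},a')}.\tag{4.2}$$
For $\nu=\mathcal N(0,I_d)$,
$$\log Z_k=\frac{\|m_k\|^2}{2(1+T_k)}-\frac d2\log(1+T_k),\tag{4.3}$$
so each prediction takes $O(d)$ operations. For every fixed $B$, the cross-entropy $\mathbb E[-\log P_\nu(s)]$ is an upper bound on $H(s)$. Arithmetic coding attains it up to two bits.

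**Theorem 4.4.** *Assume (4.1). Let $B$ have i.i.d. $\mathcal N(0,1/d)$ entries, independent of $u$, and let $y=\sqrt{d/n}\,B^\top s$. With expectations taken also over $B$, the following hold as $d\to\infty$.*

*(a) There is $w\sim\mathcal N(0,I_d)$, independent of $u$, such that*
$$\mathbb E\|y-\sqrt\gamma\,u-w\|^2=o(d).$$

*(b) If $\nu$ is the law of $u$, then*
$$\mathbb E[-\log P_\nu(s)]\le I(u;\sqrt\gamma\,u+w)+n\delta_\tau+o(d).$$

*(c) If $\nu=\mathcal N(0,I_d)$, then, whatever the law of $u$,*
$$\mathbb E[-\log P_\nu(s)]\le\tfrac d2\log(1+\gamma)+n\delta_\tau+o(d).$$

Each neuron thus adds $c_\tau^2/d$ to the signal-to-noise ratio and wastes at most $\delta_\tau$ nats. By (3.1), the total waste per coordinate at a fixed signal-to-noise ratio vanishes as $\tau\to\infty$.

*Proof sketch.* The bits depend only on the components of the rows along $u$. These components produce the signal in $y$, and the orthogonal components produce the noise. In the product of the probabilities (4.2), the ratios $Z_k/Z_{k-1}$ telescope. The normalizing constants are controlled by Jensen's inequality, and $Z_n$ is close to the likelihood ratio of the Gaussian channel. See Appendix B. ∎

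**Corollary 4.5.** *Let $x$ satisfy (4.1), as $x\sim\mathcal N(0,I_d)$ does. Fix $D\in(0,1)$ and $\tau$, and let $r=\gamma_D/c_\tau^2$. There are deterministic matrices $B$ with $\lfloor rd\rfloor$ rows such that the autoencoder (3.2) with $\beta=Dc_\tau$ has distortion $D+o(1)$ and*
$$\frac{H(s)}d\le\frac1d\,\mathbb E\big[-\log P_{\mathcal N(0,I_d)}(s)\big]\le R(D)+\gamma_D\frac{\delta_\tau}{c_\tau^2}+o(1).$$

*Proof of the upper bound in Theorem 4.1.* Define $D'<D$ by $\gamma_{D'}=\gamma_D+1/\log r$. For large $r$, continuity gives a threshold $\tau$ with $rc_\tau^2=\gamma_{D'}$. By (3.1),
$$\tau^2\sim2\log r,\qquad \frac{\delta_\tau}{c_\tau^2}\sim\frac{\log\log r}{4\log r}.$$
Apply Corollary 4.5 at distortion $D'$, let $d\to\infty$, and use $R(D')=R(D)+O(1/\log r)$. ∎

### 4.3 The Role of the Entropy Model and of the Threshold

A factorized entropy model codes the latent coordinates separately, at a cost of at least $\sum_iH(s_i)$. This is the type of model used in the Gaussian scalar-quantization experiments of [LHS24].

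**Proposition 4.6.** *For every $D\in(0,1)$ there is $\varepsilon(D)>0$ with the following property. For $x\sim\mathcal N(0,I_d)$, every transform code with distortion at most $D$, of any dimension and width, satisfies*
$$\frac1d\sum_iH(s_i)\ge R(D)+\varepsilon(D).$$

The optimal autoencoders of [SKHM22] are weight-tied and have threshold zero. Joint entropy coding does not close the gap for this family.

**Proposition 4.7.** *Let $x\sim\mathcal N(0,I_d)$, $s=\mathrm{sign}(Bx)$ and $\hat x=\beta B^\top s$. If the distortion is at most $D\in(0,1)$, then, for all $n$ and $d$,*
$$\frac{H(s)}d\ge R(D)+\frac{D(1-D)}{28}.$$

Both propositions are proved in Appendix C.

## 5 Extension to General Covariance and Non-Gaussian Data

Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_d$. Its rate-distortion curve is parametrized by a water level $\omega>0$:
$$D_\omega=\frac1d\sum_j\min\{\lambda_j,\omega\},\qquad R_\omega=\frac1{2d}\sum_{j:\lambda_j>\omega}\log\frac{\lambda_j}\omega .$$

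**Theorem 5.1.** *Fix $\omega$ and $\tau$. Suppose that the eigenvalues are uniformly bounded and that $d^{-1}\sum_j(\lambda_j/\omega-1)_+\to\gamma>0$. Then there are weight-tied autoencoders (3.2) of width $\lfloor\gamma d/c_\tau^2\rfloor$ with distortion $D_\omega+o(1)$ and rate at most*
$$R_\omega+\gamma\,\delta_\tau/c_\tau^2+o(1).$$

**Proposition 5.2.** *Let the coordinates of $x$ be i.i.d. copies of a variable $X$ with mean zero and variance one. Fix $D>0$ and $\tau$. There are weight-tied autoencoders (3.2) of width $\lfloor d/(Dc_\tau^2)\rfloor$ with distortion $D+o(1)$ and rate at most*
$$I(X;X+\sqrt D\,g)+\frac{\delta_\tau}{Dc_\tau^2}+o(1),$$
*where $g\sim\mathcal N(0,1)$ is independent of $X$.*

The proofs are in Appendix D. If $X$ has finite differential entropy $h(X)$, the Shannon lower bound shows that this mutual information exceeds the rate-distortion function of $X$ by at most $h(X+\sqrt D g)-h(X)$. The latter tends to zero as $D\to0$ [LZ94]. Hence sufficiently wide autoencoders remove the high-rate loss of $0.25$ bits for all such sources.

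## 6 Discussion

**Size of the network.** The construction needs no training, and for Gaussian data it uses $O(nd)$ arithmetic operations. Its width is nevertheless impractical. At $D=1/4$ and $\tau=7.5$, Corollary 4.5 guarantees a gap of about $0.22$ bits with $r\approx1.6\cdot10^{12}$. Theorem 4.2 shows that slow convergence is a property of all transform codes: the width must grow faster than exponentially in the inverse gap. This gives a rigorous reason to look for other quantizers, at least when the analysis transform is linear.

**Open questions.** The two constants in Theorem 4.1 differ, and we do not determine the exact one. Proposition 4.7 uses weight-tying, and we do not know whether sign encoders of unbounded width can approach $R(D)$ with other decoders. For non-Gaussian data, we attain the performance of a Gaussian test channel. Whether one threshold layer can attain the rate-distortion function of such data at a fixed distortion remains open.

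## A Proofs of the Lower Bound (Section 4.1)

We use three standard facts.

**(F1)** Let $x$ be a Gaussian vector with covariance $I_d$, conditioned on a convex set of positive measure. For each unit vector $v$, the variable $\langle v,x\rangle$ has the law of $T(g)$, where $g\sim\mathcal N(0,1)$ and $T$ is non-decreasing and 1-Lipschitz. This follows from Prékopa's theorem [Pré73] and the one-dimensional contraction theorem [Caf00].

**(F2)** If $\mathbb E\|x\|^2<\infty$ and $y_a=\sqrt a\,x+w$, with $w\sim\mathcal N(0,I_d)$ independent of $x$, then $\frac{d}{da}I(x;y_a)=\frac12\mathbb E\|x-\mathbb E[x\mid y_a]\|^2$ [GSV05].

**(F3)** Let $\mathbb E\|x\|^2<\infty$ and $Y_a=ax+W_a$, with $W$ an independent Brownian motion. For a measurable set $S$, the process $M_a=\mathbb P(x\in S\mid Y_a)$ satisfies
$$dM_a=\big\langle\mathrm{Cov}(\mathbb 1_S(x),x\mid Y_a),\,d\widetilde W_a\big\rangle,$$
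where $\widetilde W$ is a Brownian motion for the filtration of $Y$ [LS01, Chapter 8]. This is the filtering form of stochastic localization [Eld13]. Tracking the mass of a set along this process is an idea from [Eld15].

Throughout this appendix, $L(\ell)=\log(1+\ell/2)$.

### A.1 The Cost of One Outcome

**Lemma A.1.** *Let $x$ be a Gaussian vector with covariance $I_d/\theta$, conditioned on a convex set. If $\mathbb P(x\in S)=e^{-\ell}>0$, then*
$$\theta\,\big\|\mathbb E[x\mid x\in S]-\mathbb Ex\big\|^2\le2\ell-L(\ell).$$

*Proof.* By scaling, assume $\theta=1$. The case $\ell=0$ is trivial. Otherwise, choose $\tau\in\mathbb R$ with $Q(\tau)=e^{-\ell}$, and let $\lambda=\lambda(\tau)=\mathbb E[g\mid g>\tau]$. For a unit vector $v$, with $T$ as in (F1),
$$\mathbb E[\langle v,x\rangle\mid x\in S]-\mathbb E\langle v,x\rangle\le\mathbb E[T(g)\mid g>\tau]-\mathbb ET(g)\le\lambda .$$
The first inequality holds because an upper tail has the largest conditional mean among events of a given probability. The second holds because $g-T(g)$ is non-decreasing in $g$.

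It remains to bound $F(\ell)=2\ell-\lambda^2$ from below. Let $V=\mathrm{Var}(g\mid g>\tau)=1-\lambda(\lambda-\tau)$. Since $d\ell/d\tau=\lambda$ and $d\lambda/d\tau=\lambda(\lambda-\tau)$, we have $F'=2V$. Also $F(0^+)=0$.

The differential entropy of $g$ given $g>\tau$ is $\frac12\log(2\pi)+\frac12(V-F)$. It is at most $\frac12\log(2\pi eV)$, so $V\ge e^{-1-F}$. Therefore $(e^F)'\ge2/e\ge1/2$, which gives $F\ge L$. ∎

The next lemma bounds how quickly side information can reduce the surprise of an outcome.

**Lemma A.2.** *Let $x$ be $\mathcal N(0,I_d)$ conditioned on a convex set, and let $\mathbb P(x\in S)=e^{-\ell}$. Let $\theta\ge500$, $\ell\le\theta^2$ and $y=\sqrt{\theta-1}\,x+w$. Then*
$$\mathbb E\big[L\big(-\log\mathbb P(x\in S\mid y)\big)\,\big|\,x\in S\big]\ \ge\ \frac{\ell\log(\theta/2)}{\theta^2}.$$

*Proof.* With the notation of (F3), put
$$J_a=-\log M_a,\qquad v_a=\mathbb E[x\mid Y_a,\,x\in S]-\mathbb E[x\mid Y_a].$$
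Then $M_a>0$ and $dM_a=M_a\langle v_a,d\widetilde W_a\rangle$. Given $Y_a$, the law of $x$ is a Gaussian with covariance $I_d/(1+a)$, conditioned on the same convex set. By Lemma A.1, $\|v_a\|^2\le2J_a/(1+a)$.

Let $\psi(m)=mL(-\log m)$. With $j=-\log m$,
$$\psi'(m)=L(j)-L'(j),\qquad \psi''(m)=-\frac{L'(j)-L''(j)}m .$$
Writing $\xi=e^{-L(j)}=2/(2+j)$, we have
$$j\,(L'(j)-L''(j))=1-\frac{\xi+\xi^2}2\le1-\xi^{3/2}.$$
Apply Itô's formula to $\psi(M_a)$. The bound on $v_a$ shows that its drift and diffusion coefficients are bounded. Hence, for almost every $a$,
$$\frac d{da}\mathbb E\,\psi(M_a)\ge-\frac1{1+a}\,\mathbb E\big[M_a\big(1-e^{-3L(J_a)/2}\big)\big].$$
Define $z(a)=e^\ell\,\mathbb E\psi(M_a)=\mathbb E[L(J_a)\mid x\in S]$. Jensen's inequality, conditionally on $x\in S$, gives
$$(1+a)z'(a)\ge-\big(1-e^{-3z(a)/2}\big).$$
Thus $(1+a)^{3/2}(e^{3z(a)/2}-1)$ is non-decreasing. The quantity in the lemma is $z(\theta-1)$, and $z(0)=L(\ell)$. Consequently,
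$$z(\theta-1)\ge\frac23\log\Big(1+\frac{(1+\ell/2)^{3/2}-1}{\theta^{3/2}}\Big).$$

Suppose first that $\ell\le2e\theta$. Use $(1+\ell/2)^{3/2}-1\ge3\ell/4$, together with $\log(1+b)\ge b/2$ on $[0,1]$. This gives $z(\theta-1)\ge\ell/(4\theta^{3/2})$, which suffices because $\sqrt\theta\ge4\log(\theta/2)$ for $\theta\ge500$.

Suppose next that $2e\theta\le\ell\le\theta^2$. From $(1+\ell/2)^{3/2}-1\ge(\ell/2)^{3/2}$ we get $z(\theta-1)\ge\log(\ell/(2\theta))$. The function $\ell^{-1}\log(\ell/(2\theta))$ is decreasing on this interval, and its value at $\ell=\theta^2$ gives the claim. ∎

### A.2 Proof of Proposition 4.3

Let $y_a=\sqrt a\,x+w$ and $\mathrm{mmse}(a)=\mathbb E\|x-\mathbb E[x\mid t,y_a]\|^2$. Consider the estimator
$$e_a=\frac{\hat x+D\sqrt a\,y_a}{1+aD},\qquad\text{for which}\qquad x-e_a=\frac{x-\hat x-D\sqrt a\,w}{1+aD}.$$
It shows that
$$\mathrm{mmse}(a)\le\mathbb E\|x-e_a\|^2\le\frac{dD}{1+aD}.\tag{A.1}$$
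Since $t$ is a function of $x$, we have $I(t;y_a)=I(x;y_a)-I(x;y_a\mid t)$. By (F2),
$$\frac{\partial}{\partial a}I(t;y_a)=\frac12\Big(\frac d{1+a}-\mathrm{mmse}(a)\Big)\ge\frac d2\,\frac{\partial}{\partial a}\log\frac{1+a}{1+aD}.\tag{A.2}$$
Integrating over $a\ge0$ recovers $H(t)\ge dR(D)$.

Set $\theta=\sqrt\Lambda$ and $y=y_{\theta-1}$. We bound the quantity
$$G=H(t\mid y)-\frac\theta2\,\mathbb E\big\|\mathbb E[x\mid t,y]-\mathbb E[x\mid y]\big\|^2$$
from both sides.

*Upper bound.* Let $\zeta=\gamma_D/\theta$. Integrating (A.2) over $[0,\theta-1]$ gives
$$H(t\mid y)\le H(t)-dR(D)+\frac d2\log(1+\zeta).$$
By (A.1),
$$\theta\,\mathbb E\big\|\mathbb E[x\mid t,y]-\mathbb E[x\mid y]\big\|^2=d-\theta\,\mathrm{mmse}(\theta-1)\ge\frac{d\,\zeta}{1+\zeta}.$$
Since $\log(1+\zeta)-\zeta/(1+\zeta)\le\zeta^2/2$, we obtain
$$G\le H(t)-dR(D)+\frac{\gamma_D^2\,d}{4\Lambda}.\tag{A.3}$$

*Lower bound.* Let $\ell_k^y=-\log\mathbb P(t_k\mid t_{<k},y)$ and $\bar x_k=\mathbb E[x\mid t_{\le k},y]$. The chain rule and the orthogonality of martingale increments give
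$$G=\sum_k\mathbb E\Big[\ell_k^y-\frac\theta2\|\bar x_k-\bar x_{k-1}\|^2\Big],$$
where both series converge. Fixing $t_{<k}$ restricts $x$ to a convex set. Lemma A.1, applied given $(t_{<k},y)$, therefore yields
$$G\ge\frac12\sum_k\mathbb E\,L(\ell_k^y).$$
Now apply Lemma A.2 given $t_{<k}$, taking $S$ to be each possible outcome of the $k$-th test. Since $L\ge0$,
$$\mathbb E[L(\ell_k^y)\mid t_{\le k}]\ge\frac{\log(\theta/2)}{\theta^2}\,\ell_k\mathbb 1\{\ell_k\le\theta^2\}.$$
Hence
$$G\ge\frac{\log(\Lambda/4)}{4\Lambda}\sum_k\mathbb E\big[\ell_k\mathbb 1\{\ell_k\le\Lambda\}\big].$$
Comparing with (A.3) proves the proposition. ∎

### A.3 Proof of Theorem 4.2

We may assume $H(s)<\infty$. We convert the quantizers into tests using the order-preserving code of Gilbert and Moore [GM59].

Condition on $s_{<i}$. Let $p_j>0$ be the probability of the $j$-th cell of $q_i$, and let $F_j$ be $p_j/2$ plus the total probability of the cells to its left. Assign to this cell the first $\lceil\log_2(1/p_j)\rceil+1$ binary digits of $F_j$. The corresponding dyadic intervals are disjoint, so the code is prefix-free.

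Given the earlier digits, the next digit is a non-decreasing function of $\langle b_i,x\rangle$. It is therefore a half-space test or a constant. The expected number of digits is at most $H(s_i\mid s_{<i})/\log2+2$.

Concatenate these tests over $i$ and pad with constant tests. This gives a test sequence $t$ that determines $s$ and is determined by it. The expected number of non-constant tests is at most $2H(s)+2n$.

In each test, at most one outcome has probability below $e^{-\Lambda}$. Since $\ell e^{-\ell}$ is decreasing for $\ell\ge1$,
$$\mathbb E\big[\ell_k\mathbb 1\{\ell_k>\Lambda\}\,\big|\,t_{<k}\big]\le\Lambda e^{-\Lambda}\,\mathbb 1\{\text{test }k\text{ is non-constant}\}.\tag{A.4}$$
Together with Proposition 4.3, this gives
$$H(s)\le\frac{4\Lambda(H(s)-dR(D))+\gamma_D^2d}{\log(\Lambda/4)}+(2H(s)+2n)\Lambda e^{-\Lambda}.$$
Rearrange, and use $H(s)\ge dR(D)$, $n\le rd$ and $2\Lambda e^{-\Lambda}<1$. ∎

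## B Proofs of Achievability (Section 4.2)

### B.1 Proof of Theorem 4.4

**Part (a).** Let $\rho=\|u\|/\sqrt d$ and $e=u/\|u\|$, with $e$ any unit vector if $u=0$. Write $\sqrt d\,b_i=z_ie+g_i$ with $g_i\perp e$. Given $u$, the variables $z_i\sim\mathcal N(0,1)$ and $g_i\sim\mathcal N(0,I-ee^\top)$ are all independent, and $s_i=\sigma_\tau(\rho z_i)$. Define
$$\mu=\frac1n\sum_is_iz_i,\qquad \kappa^2=\frac1n\sum_is_i^2,\qquad w^\perp=\frac1{\kappa\sqrt n}\sum_is_ig_i .$$
The number $\kappa>0$ is bounded above and below by positive constants depending only on $\tau$.

Given $(u,z)$, we have $w^\perp\sim\mathcal N(0,I-ee^\top)$. Set $w=w^\perp+z_0e$, with $z_0$ a further independent standard Gaussian. Then $w\sim\mathcal N(0,I_d)$ is independent of $u$, and
$$y-\sqrt\gamma\,u-w=\big(\sqrt n\,\mu-\sqrt{\gamma d}\,\rho-z_0\big)e+(\kappa-1)w^\perp .$$

By (4.1), $\rho\to1$ in $L^2$. Given $u$, the averages $\mu$ and $\kappa^2$ have variance $O(1/n)$. Their conditional means are bounded functions of $\rho$, continuous at $\rho=1$, where they equal $c_\tau$ and $1$. Hence $\mu\to c_\tau$ and $\kappa\to1$ in $L^2$. Since $\gamma=rc_\tau^2$, part (a) follows.

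**A bound for every $\nu$.** Let $N_k$ be the denominator in (4.2). Then
$$-\log P_\nu(s)=-\sum_k\log p_\tau(s_k)-\log Z_n+\sum_k\log\frac{N_k}{Z_{k-1}}.$$
All these logarithms are integrable. Indeed, for $k\ge1$ and either value of $s_k$,
$$\int\big(\langle m_k,v\rangle-T_k\|v\|^2/2\big)\,\nu(dv)\le\log Z_k\le\frac{\|m_k\|^2}{2T_k}.$$

The row $b_k$ is independent of $(u,b_1,\dots,b_{k-1})$. For each fixed value $a$ and each $v$,
$$\mathbb E\exp\Big(\sqrt{\frac{\gamma d}n}\,a\langle b_k,v\rangle-\frac{\gamma a^2}{2n}\|v\|^2\Big)=1 .$$
Therefore $\mathbb E[N_k\mid u,b_1,\dots,b_{k-1}]=Z_{k-1}$, and Jensen's inequality gives $\mathbb E\log(N_k/Z_{k-1})\le0$. The $s_k$ are identically distributed, with $\mathbb P(s_k>0)\to p$. Thus
$$\mathbb E[-\log P_\nu(s)]\le nh_b(p)-\mathbb E\log Z_n+o(d)=n\delta_\tau+\frac{\gamma d}2-\mathbb E\log Z_n+o(d).\tag{B.1}$$
Note that $m_n=\sqrt\gamma\,y$ and $T_n=\gamma\kappa^2$.

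**Part (b).** Let $y^*=\sqrt\gamma\,u+w$. Its density with respect to $\mathcal N(0,I_d)$, evaluated at $y^*$, is
$$Z^*=\int e^{\sqrt\gamma\langle y^*,v\rangle-\gamma\|v\|^2/2}\,\nu(dv).$$
Consequently,
$$I(u;y^*)=\frac\gamma2\,\mathbb E\|u\|^2-\mathbb E\log Z^*.\tag{B.2}$$
Draw $u'$ from the conditional law of $u$ given $y^*$, conditionally independently of all other variables. Its marginal law is $\nu$. By Bayes' rule,
$$\frac{Z_n}{Z^*}=\mathbb E_{u'}\exp\Big(\sqrt\gamma\,\langle y-y^*,u'\rangle-\frac\gamma2(\kappa^2-1)\|u'\|^2\Big).$$
Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E\log\frac{Z_n}{Z^*}\ge-\sqrt{\gamma\,\mathbb E\|y-y^*\|^2\,\mathbb E\|u\|^2}-\frac\gamma2\,\mathbb E\big[|\kappa^2-1|\,\|u'\|^2\big].$$
The first term is $o(d)$ by part (a). The last expectation is at most
$$d\,\mathbb E|\kappa^2-1|+C_\tau\,\mathbb E\big|\|u'\|^2-d\big|=o(d).$$
Combining this with (B.1) and (B.2) proves part (b).

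**Part (c).** By part (a) and (4.1), $\|y\|^2/d\to1+\gamma$ in $L^1$. Since $\kappa$ is bounded and tends to one in probability, (4.3) gives
$$\mathbb E\log Z_n=\frac{\gamma d}2-\frac d2\log(1+\gamma)+o(d).$$
Substitute this into (B.1). ∎

### B.2 Proof of Corollary 4.5

Apply Theorem 4.4 with $u=x$, so that $\gamma=\gamma_D$. Then $\hat x=Dc_\tau\sqrt{n/d}\,y$. Up to an error of mean square $o(d)$,
$$x-\hat x=x-D\sqrt\gamma\,(\sqrt\gamma\,x+w)=Dx-D\sqrt\gamma\,w.$$
Hence $\|x-\hat x\|^2/d\to D^2(1+\gamma)=D$ in $L^1$. In particular, the distortion conditional on $B$ tends to $D$ in probability.

Let $K(B)=d^{-1}\mathbb E[-\log P_\nu(s)\mid B]\ge0$, with $\nu=\mathcal N(0,I_d)$. Part (c) bounds $\mathbb EK$ by the claimed rate, and in particular by a constant $C$. For every $\varepsilon>0$, Markov's inequality gives
$$\mathbb P\big(K\le\mathbb EK+\varepsilon\big)\ge\frac{\varepsilon}{C+\varepsilon}.$$
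For large $d$, some $B$ therefore satisfies $K(B)\le\mathbb EK+\varepsilon$ and has distortion within $\varepsilon$ of $D$. Let $\varepsilon\to0$ sufficiently slowly. ∎

## C Proofs for Section 4.3

### C.1 Proof of Proposition 4.6

Suppose that a sequence of codes, of arbitrary dimensions and widths, has distortion at most $D$ and satisfies $d^{-1}\sum_iH(s_i)\to R(D)$. Then also $H(s)/d\to R(D)$. Normalize $\|b_i\|=1$ and fix $T\ge1$.

Call $i$ *quiet* if one cell of $q_i$ contains $[-T,T]$. For quiet $i$, let $a_i\in\{-1,0,1\}$ record whether $\langle b_i,x\rangle$ lies to the left of that cell, inside it, or to its right. For all other $i$, set $a_i=0$. The vector $a$ is a function of $s$.

*Step 1: $H(s\mid a)/d\to0$.* A non-quiet quantizer has a cell boundary in $[-T,T]$, so $H(s_i)\ge h_b(Q(T))$. For a quiet index, $\mathbb P(a_i=\pm1)\le Q(1)<1/e$, so $\mathbb P(a_i\ne0)\le H(a_i)\le H(s_i)$. Hence the expected number of indices that are non-quiet or have $a_i\neq0$ is at most $C_Td$. All other $s_i$ are determined by $a$.

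Build a test sequence that determines $a$ in its first $2n$ steps. It then determines the remaining $s_i$ by the procedure of Appendix A.3, with probabilities conditioned also on $a$. This second stage uses on average at most $2H(s)+2C_Td\le C_T'd$ non-constant tests. Proposition 4.3 and (A.4) give
$$\limsup\frac{H(s\mid a)}d=\limsup\frac1d\sum_{k>2n}\mathbb E\,\ell_k\le\frac{\gamma_D^2}{\log(\Lambda/4)}+C_T'\Lambda e^{-\Lambda}.$$
Let $\Lambda\to\infty$.

*Step 2: conditioning on $y=x+w$.* Take a quiet index whose central cell has endpoints $-\tau_-$ and $\tau_+$, and put $p_\pm=Q(\tau_\pm)$. Infinite endpoints contribute zero to the sums below.

Given $a_i=\pm1$, the mean of $y$ is $\pm\lambda(\tau_\pm)b_i$. A law with mean $m$ has relative entropy at least $\|m\|^2/4$ with respect to $\mathcal N(0,2I_d)$. Thus
$$I(a_i;y)\ge\frac14\sum_\pm p_\pm\lambda(\tau_\pm)^2 .$$
Also $H(a_i)\le h_b(p_+)+h_b(p_-)$. By the last relation in (3.1), there are numbers $\eta_T\to0$, independent of the code, such that
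$$H(a_i\mid y)\le\big(\tfrac12+\eta_T\big)H(a_i)\le\big(\tfrac12+\eta_T\big)H(s_i).$$
Since $H(s\mid y)\le H(s\mid a)+\sum_iH(a_i\mid y)$, Step 1 gives
$$\limsup H(s\mid y)/d\le\big(\tfrac12+\eta_T\big)R(D).$$

On the other hand, integrating (A.2) from $1$ to $\infty$ gives $H(s\mid y)\ge\frac d2\log(1+\gamma_D/2)$. Letting $T\to\infty$, we obtain
$$\log(1+\gamma_D/2)\le\tfrac12\log(1+\gamma_D).$$
This contradicts the strict concavity of the logarithm. ∎

### C.2 Proof of Proposition 4.7

The claimed bound is decreasing in $D$. We may therefore choose $\beta$ optimally and let $D$ be the resulting distortion. Then $\mathbb E\langle x,\hat x\rangle=\mathbb E\|\hat x\|^2=(1-D)d$. The odd function $f(x)=\hat x-(1-D)x$ thus satisfies
$$\mathbb E\|f\|^2=D(1-D)d .$$
Let $E_k$ be the squared $L^2$ norm of its Hermite component of degree $k$.

We sharpen (A.1), with $s$ in place of $t$. By orthogonality and Jensen's inequality,
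$$\mathrm{mmse}(a)=\mathbb E\|x-e_a\|^2-\mathbb E\big\|\mathbb E[e_a-x\mid s,y_a]\big\|^2\le\frac{dD}{1+aD}-\mathbb E\big\|\mathbb E[e_a-x\mid y_a]\big\|^2 .$$
Since $\sqrt a\,y_a=(1+a)\mathbb E[x\mid y_a]$, we have
$$\mathbb E[e_a-x\mid y_a]=\frac{\mathbb E[f\mid y_a]}{1+aD},\qquad \mathbb E\big\|\mathbb E[f\mid y_a]\big\|^2=\sum_k\Big(\frac a{1+a}\Big)^kE_k .$$
Insert these into the identity in (A.2), use $1+aD\le1+a$, and integrate over $a\ge0$. This gives
$$H(s)\ge dR(D)+\frac12\sum_k\frac{E_k}{k+1}\ge dR(D)+\frac{E_1}4+\frac{E_3}8 .\tag{C.1}$$

As in [SKHM22], the squared Hermite coefficients $\alpha_k$ of the sign function are the Taylor coefficients of $\frac2\pi\arcsin$. Let $\rho_{ij}=\langle b_i,b_j\rangle/(\|b_i\|\|b_j\|)$. For odd $k\ge3$, the exponent $k+1$ is even, so
$$E_k=\beta^2\alpha_k\sum_{i,j}\|b_i\|\|b_j\|\,\rho_{ij}^{k+1}\le\frac{\alpha_k}{\alpha_3}E_3 .$$
Now $\alpha_3=1/(3\pi)$ and $\sum_{k\ge3}\alpha_k=1-2/\pi$. Hence
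$$D(1-D)d=\sum_kE_k\le E_1+3(\pi-2)E_3 .$$
The proposition follows from (C.1), because $24(\pi-2)<28$. ∎

## D Proofs for General Covariance and Non-Gaussian Data

*Proof of Theorem 5.1.* Work in an eigenbasis of $\Sigma$. Let $W$ be diagonal, with $W_{jj}=\sqrt{1/\omega-1/\lambda_j}$ if $\lambda_j>\omega$, and $W_{jj}=0$ otherwise. The coordinates of $Wx$ are independent Gaussians with bounded variances $(\lambda_j/\omega-1)_+$. Hence $u=Wx/\sqrt\gamma$ satisfies (4.1), and
$$I(u;\sqrt\gamma\,u+w)=dR_\omega .$$

Apply Theorem 4.4 with $r=\gamma/c_\tau^2$, taking $B$ independent of $x$. The vector $w$ built in Appendix B.1 is then independent of $x$ as well. Part (b) gives the claimed rate on average over $B$.

Set $\widetilde B=BW/\sqrt\gamma$ and
$$\hat x=\omega Wy=\omega\sqrt{\gamma d/n}\;\widetilde B^\top\sigma_\tau(\widetilde Bx).$$
This is an autoencoder of the form (3.2). By part (a), up to an error of mean square $o(d)$,
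$$x-\hat x=(I-\omega W^2)x-\omega Ww .$$
The right side has independent Gaussian coordinates with variances $\min\{\lambda_j,\omega\}$. Thus $\|x-\hat x\|^2/d-D_\omega\to0$ in $L^1$. A deterministic $B$ is selected as in Appendix B.2. ∎

*Proof of Proposition 5.2.* The law of large numbers in $L^1$ gives (4.1) for $u=x$. Apply Theorem 4.4 with $\gamma=1/D$, and take $\hat x=\sqrt D\,y$. By part (a), $\|x-\hat x\|^2/d\to D$ in $L^1$. Since $I(x;\sqrt\gamma\,x+w)=d\,I(X;X+\sqrt D\,g)$, part (b) gives the claimed rate on average over $B$. Select a deterministic $B$ as in Appendix B.2. ∎
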